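\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\com}{\mathrm{com}}

\title{\Large\bf How often the best influence network beats the crowd average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\bf
Unequal influence can move a group's estimate closer to the truth than its simple average. Almaatouq, Rahimian, Burton and Alhajri bounded the probability of this event from below for networks with one central agent. We bound it from both sides for the best of all networks. The initial estimates are independent draws from an arbitrary distribution on the positive reals, and the influence weights do not depend on them. For every group size $n$, an explicit index $\rho_n$ of the distribution places the least failure probability between constant multiples of $\rho_n^2$ and $\rho_n\log(e/\rho_n)$, up to the probability that the simple average falls on its less likely side of the truth. When the population mean is finite and differs from the truth, the large-group bounds sharpen to $(1-o(1))\rho_\infty$ and $(1+o(1))\rho_\infty\log(1/\rho_\infty)$ as the index tends to zero. All four orders, and the last two leading constants, are optimal. For populations whose mean differs from the truth, we deduce a tail condition that is necessary and sufficient for some network to beat the average with probability tending to one.
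\end{quote}

\section*{1 \;\; Introduction}

A group that exchanges opinions rarely gives all its members the same voice. In standard models of social learning, the group ends up with a weighted average of its initial estimates, and the network determines the weights~\cite{degroot}. If the estimates are unbiased and have bounded variance, a large group finds the truth when every weight is small~\cite{gj}.

Skewed and biased estimates change this picture. Almaatouq et al.~\cite{arba} studied the probability $\Omega_n$ that a network of $n$ agents is closer to the truth $\theta$ than the simple average. For a network that reserves a share $\omega$ of the influence for one agent, and estimates with distribution function $F$, their main proposition states that
\begin{equation}\label{old}
\Omega_n\ \ge\ \sup_{\beta>\theta/(1-\omega)}F(\beta)\bigl(1-F(n\beta)^{n-1}\bigr).
\end{equation}
They found phase transitions of this bound in the Pareto, log-Laplace and log-normal families. A lower bound, however, cannot certify that centralization is unreliable, and \eqref{old} says nothing about other networks.

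Later work addresses parts of this gap. Becker, Almaatouq and Horv\'at~\cite{bah} approximated $\Omega_n$, again for one central agent, by the fraction of estimates on the truth's side of the mean. Chen, Hu, Shneer and Zou~\cite{chsz} compared general weight vectors. They proved that more even weights give a stochastically larger sum when $1-F(1/x)$ is concave, and they note that such an ordering forces an infinite mean. For equal weights, Kesten and Maller~\cite{km} characterized the random walks that have a given sign with probability tending to one along a subsequence.

A related literature asks how rarely a sum can fall on one side of its mean. Feige's inequality and its sharp form~\cite{feige,fu} allow general nonnegative summands but need a margin beyond the mean. With no margin, Milojevi\'c and Sudakov~\cite{ms} conjectured that a positively weighted sum of Bernoulli($p$) variables reaches its mean with probability at least $p$ when $p\le1/3$. They proved this for very small $p$, and the full range has since been settled~\cite{bern}.

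Here we ask \emph{how reliably any influence network can improve on the simple average, given an arbitrary distribution of initial estimates}. We answer with two-sided bounds in terms of one index of the distribution. The main work lies in the impossibility half, which must hold for all weight vectors at once.

\section*{2 \;\; Theoretical Model}

We use the model of~\cite{arba}. There are $n\ge2$ agents and a true value $\theta>0$. The initial estimates $X_1,\dots,X_n$ are independent copies of a nonconstant positive random variable $X$, with distribution $F$ and mean $m\in(0,\infty]$. We write $\bar X_k$ for the average of the first $k$ estimates.

A network is represented by nonrandom weights $w_i\ge0$ that sum to one. Its success probability, and the best success probability available, are
\[
\Omega_n(w)=\P\Bigl[\Bigl|\sum_iw_iX_i-\theta\Bigr|<|\bar X_n-\theta|\Bigr],
\qquad \Omega_n^*=\sup_w\Omega_n(w).
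\]
We call $1-\Omega_n(w)$ the failure probability.

A \emph{committee network} has collective estimate $\omega\bar X_k+(1-\omega)\bar X_n$, where $1\le k<n$ and $-k/(n-k)\le\omega\le1$. Positive $\omega$ raises the influence of the first $k$ agents, and negative $\omega$ lowers it. We denote its success probability by $\Omega_n(k,\omega)$. The networks in \eqref{old} have $k=1$ and $\omega>0$, and we call them stars. The best large-group performance of committees is
\[
\Omega_\infty^{\com}=\sup_k\,\liminf_{n\to\infty}\,\sup_\omega\Omega_n(k,\omega).
\]

Our index is built from a capped moment generating function,
\[
\psi_\rho(s,\beta)=\E\min\{e^{s(X-\beta)},\,1/\rho\},\qquad 0<\rho\le1.
\]
With $\sup\emptyset=0$, define
\begin{align*}
\rho_n&=\sup\{\rho:\ \text{for some }\beta\in\mathbb R,\ \psi_\rho(s,\beta)^n\ge\rho\text{ for all }s\in\mathbb R\},\\
\rho_\infty&=\sup\{\rho:\ \psi_\rho(s,m)\ge1\text{ for all }s\in\mathbb R\}\qquad(m<\infty).
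\end{align*}
Without the cap, the second requirement would always hold, by Jensen's inequality. A small index means that it fails even with a very high cap, so that the mean depends on rare estimates. Neither definition involves a network.

Finally, let $\eta_n=\min\{\P[\bar X_n\le\theta],\P[\bar X_n\ge\theta]\}$. This measures the uncertainty about the direction of the crowd's error. It tends to zero for every fixed $F$ with $m\ne\theta$.

\section*{3 \;\; Results}

\textbf{Groups of any size.} The first result needs no moment or regularity assumption.

\begin{theorem}\label{t1}
For every $F$, $\theta$ and $n\ge2$,
\[
10^{-4}\rho_n^2-\eta_n\ \le\ 1-\Omega_n^*\ \le\ 2\rho_n\Bigl(2+\log\frac1{\rho_n}\Bigr)+\eta_n .
\]
The exponent $2$ on the left cannot be lowered. The term $2\rho_n\log(1/\rho_n)$ on the right is optimal to within a factor $2+o(1)$ as $\rho_n\to0$.
\end{theorem}

In particular, $F$ and $\theta$ may vary with $n$. As long as $\eta_n\to0$, we have $\Omega_n^*\to1$ if and only if $\rho_n\to0$.

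\medskip\noindent
\textbf{Large groups.} In the limit the gap shrinks to a logarithm, and the leading constants are exact.

\begin{theorem}\label{t2}
For every $\delta\in(0,1)$ there is $r_\delta>0$ with the following property. For all $F$ and $\theta$ with $m<\infty$ and $m\ne\theta$, the limit $\Omega_\infty^*=\lim_n\Omega_n^*$ exists, and
\[
(1-\delta)\min\{\rho_\infty,r_\delta\}\ \le\ 1-\Omega_\infty^*\ \le\ 1-\Omega_\infty^{\com}\ \le\ \rho_\infty\Bigl(2+\log\frac1{\rho_\infty}\Bigr).
\]
There are families of distributions with $\rho_\infty\to0$ for which
\begin{itemize}
\item[(a)] $1-\Omega_\infty^*\sim\rho_\infty\log(1/\rho_\infty)$;
\item[(b)] $1-\Omega_\infty^*\sim\rho_\infty$, while $1-\Omega_\infty^{\com}\sim\rho_\infty\log(1/\rho_\infty)$.
\end{itemize}
\end{theorem}

Under these assumptions, suppose that networks of any design reach a small limiting failure probability $\varepsilon$. Then committees reach $(1+o(1))\,\varepsilon\log(1/\varepsilon)$, uniformly over distributions. By (b), both the logarithm and the constant $1$ are needed.

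The Pareto and log-Laplace families of~\cite{arba}, with tail exponent $1/\sigma$, give case (a) as $\sigma\uparrow1$. For both we prove that $1-\Omega_\infty^*\sim1-\sigma$ when $m\neq\theta$.

\medskip\noindent
\textbf{The phase transition.} The condition $\rho_\infty=0$ can be read from the tail of $F$.

\begin{corollary}
Fix $F$ and $\theta$ with $m\ne\theta$, allowing $m=\infty$. Then $\Omega_n^*\to1$ if and only if
\begin{equation}\label{crit}
\limsup_{x\to\infty}\ \frac{\E[X;\,X>x]^2}{\P[X>x]\ \E[\min(X,x)^2]}=\infty,
\end{equation}
where $0/0=0$. When \eqref{crit} holds, $\Omega_\infty^{\com}=1$.
\end{corollary}

Condition \eqref{crit} has the form of the random walk criterion of Kesten and Maller~\cite{km}. The new point is that when it fails, no choice of unequal weights can help. For Pareto and log-Laplace estimates it holds exactly when $\sigma\ge1$. It fails for every distribution with finite variance, including the log-normal. It holds for the finite-mean tail $\P[X>x]\sim1/(x\log^2x)$.

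\medskip\noindent
\textbf{One central agent.} For a direct comparison with \eqref{old}, we add an elementary statement. Its limit formula makes the approximation of~\cite{bah} exact, including the overshoot described there.

\begin{proposition}
Let $0<\omega<1$ and $\theta_\omega=2\theta/(2-\omega)$. For every $F$ and $1\le k<n$,
\begin{equation}\label{star}
0\le\Omega_n(k,\omega)-\P[\bar X_k<\bar X_n,\ \bar X_n\ge\theta_\omega]\le\P[\bar X_n<\theta_\omega].
\end{equation}
For $k=1$, the resulting lower bound is at least that in \eqref{old}. If $m=\infty$, then $\Omega_n(1,\omega)\to1$. If $m<\infty$ and $F$ is continuous, then
\[
\Omega_n(1,\omega)\to\bigl|F(m)-F\bigl(m-2(m-\theta)/\omega\bigr)\bigr|<1 .
\]
\end{proposition}

At the critical value $\sigma=1$ of the Pareto and log-Laplace families, the star's limit is therefore $1$, whereas the limit of \eqref{old} is below $0.2$. For a continuous distribution with tail $1/(x\log^2x)$ and $m\ne\theta$, committees succeed with probability tending to one, although no star with fixed $\omega$ does.

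\section*{4 \;\; Discussion}

The bound \eqref{old} describes one way for centralization to help: the central agent is unlikely to hold the extreme estimate that distorts the average. A committee extends this mechanism. It can be small enough to miss the rare estimates and still large enough to average out ordinary noise. Our results show that, for large groups with $m\ne\theta$, committees succeed with probability near one whenever any network does. More elaborate structures can reduce a small failure probability by a logarithmic factor, and no more.

The scope has three limits. The weights are independent of the estimates, which excludes networks that learn who is accurate. The bounds lose their force when $\eta_n$ stays large, as it can when $m=\theta$. Lastly, $\Omega_n$ counts how often the group improves and ignores the size of the improvement, and the supremum in $\Omega_n^*$ includes weights close to uniform. When $m>\theta_\omega$, inequality \eqref{star} shows that a committee with fixed $\omega>0$ does asymptotically as well as the same committee with any smaller positive share.

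\section*{Materials and Methods}

\textbf{Sign probabilities.} The impossibility results rest on two inequalities. In both, $Y_1,\dots,Y_n$ are independent real random variables, not necessarily identically distributed, and $S=\sum_iY_i$. For $R\ge1$, put $\phi_i(s)=\E\min\{e^{sY_i},R\}$.

\begin{lemma}\label{l1}
If $\min_i\phi_i(s)\ge1/2$ and $\prod_i\phi_i(s)\ge1/R$ for all $s\ge0$, then $\P[S\ge0]\ge10^{-4}R^{-2}$.
\end{lemma}

\begin{lemma}\label{l2}
For every $\delta\in(0,1)$ there is $R_\delta$, depending only on $\delta$, such that the following holds. If $R\ge R_\delta$ and $\min_i\phi_i(s)\ge1$ for all $s\ge0$, then $\P[S\ge0]\ge(1-\delta)/R$.
\end{lemma}

For $p\le1/2$, multiples of centered Bernoulli($p$) variables satisfy $\phi_i\ge1$ with $R=1/p$. Lemma~\ref{l2} thus extends the asymptotic form of the inequality in~\cite{ms,bern} to general summands.

\medskip\noindent
\textbf{Standard tools.} We use Cram\'er's change of measure, the Paley--Zygmund moment method, and the combination of truncation with a Chernoff bound that goes back to Fuk and Nagaev~\cite{fn}. We also use the Efron--Stein inequality~\cite[Theorem 3.1]{blm}: if $G$ is a square-integrable function of independent variables, and $G^{(j)}$ results from resampling the $j$th one independently, then $\Var G\le\sum_j\E(G-G^{(j)})_+^2$.

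\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Information}

Section S1 reduces network performance to a sign probability and proves the Proposition. Section S2 proves the lemmas, the inequalities in both theorems, and the Corollary. Section S3 proves the optimality claims.

\medskip\noindent
\textbf{Notation.} We write $\E[Z;\mathcal A]=\E[Z\mathbf 1_{\mathcal A}]$ and $x_+=\max(x,0)$, and we set $0\log(1/0)=0$. The relation $f\sim g$ means $f/g\to1$.

\section*{S1 \;\; From networks to sign probabilities}

\subsection*{S1.1 \; General weights}

Call $W=\sum_ic_iX_i$ a \emph{contrast} if $\sum_ic_i=0$. Every collective estimate equals $\bar X_n+W$ for some contrast. Conversely, for every contrast, $\bar X_n+tW$ is a collective estimate when $|t|$ is small.

For $t>0$, this estimate succeeds exactly when $2W(\bar X_n-\theta)+tW^2<0$. As $t\downarrow0$, these events increase to $\{W(\bar X_n-\theta)<0\}$. The probability of this event is within $\P[\bar X_n\le\theta]$ of $\P[W<0]$, and within $\P[\bar X_n\ge\theta]$ of $\P[W>0]$. The same applies to $-W$. Hence, writing $\Omega_n^W$ for the supremum of the success probability over admissible $t$ of either sign,
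\begin{equation}\label{line}
\bigl|\,1-\Omega_n^W-\min\{\P[W\ge0],\P[W\le0]\}\bigr|\le\eta_n .
\end{equation}
Let $\varepsilon_n$ be the infimum of $\P[W\ge0]$ over all contrasts of $n$ estimates. Then
\begin{equation}\label{red}
|1-\Omega_n^*-\varepsilon_n|\le\eta_n .
\end{equation}
Appending a zero coefficient shows that $\varepsilon_n$ decreases to a limit $\varepsilon_\infty$. So if $m\ne\theta$, then $\Omega_\infty^*$ exists and equals $1-\varepsilon_\infty$.

We also record a standard averaging bound. The $n$ cyclic shifts of a contrast have the same law and sum to zero. At least one of them is nonnegative, so
\begin{equation}\label{cyc}
\varepsilon_n\ge1/n .
\end{equation}

\subsection*{S1.2 \; Fixed centralization: proof of the Proposition}

On the event $\bar X_n\ge\theta_\omega$ we have $\bar X_n>\theta$, and positivity gives
\[
\omega\bar X_k+(1-\omega)\bar X_n>(1-\omega)\bar X_n\ge2\theta-\bar X_n .
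\]
On this event, success is therefore equivalent to $\bar X_k<\bar X_n$. This proves \eqref{star}.

The expression under the supremum in \eqref{old} is the probability that $X_1\le\beta$ and $\max_{i\ge2}X_i>n\beta$. That event implies $X_1\le\beta<\bar X_n$. Since $\beta>\theta/(1-\omega)>\theta_\omega$, it is contained in the event in \eqref{star} for $k=1$.

If $m=\infty$, then $\bar X_n\to\infty$ almost surely, and \eqref{star} gives the limit $1$. In general, the star succeeds exactly when $X_1$ lies strictly between $\bar X_n$ and $\bar X_n-2(\bar X_n-\theta)/\omega$. For finite $m$ and continuous $F$, the strong law gives the stated limit. It is less than one because $0<F(m)<1$. \qed

\section*{S2 \;\; Theoretical analysis of $\Omega^*$}

\subsection*{S2.1 \; Choosing a committee}

Suppose that $\rho<1$ and $\psi_\rho(s,\beta)<1$. Put $R=1/\rho$ and $V=e^{s(X-\beta)}$. Define $q=\P[V>R]$ and $e^{-I}=\E[V;V\le R]$. Then $e^{-I}+Rq=\psi_\rho(s,\beta)<1$. It follows that $0<I<\infty$ and $Rq\le\min(1,I)$.

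Take $k=\lceil(\log R)/I\rceil$. We apply a union bound to the event that one of $k$ independent copies of $V$ exceeds $R$, and Markov's inequality to their product on the complement:
\begin{equation}\label{comm}
\P[s(\bar X_k-\beta)\ge0]\le kq+e^{-kI}\le\rho\,\bigl(2+\log(1/\rho)\bigr).
\end{equation}
If in addition $\psi_\rho(s,\beta)^n<\rho$, then $nI>\log R$, and so $k\le n$.

\subsection*{S2.2 \; Proof of Lemma \ref{l1}}

The hypotheses remain true when $R$ is increased. Since $256\cdot36<10^4$, it suffices to prove that $p:=\P[S\ge0]\ge1/(256R^2)$ for $R\ge6$. We may assume $p\le1/(64R)$.

\emph{Step 1: a change of measure.} For $s\ge0$, put
\[
V_j=\min\{e^{sY_j},R\},\qquad T=\prod_jV_j,\qquad \Psi=\E T,\qquad \xi_j=V_j/\E V_j .
\]
Then $\Psi\ge1/R$, $0<\xi_j\le2R$ and $T\le e^{sS}$. Let $\Q$ be the probability measure with density $T/\Psi=\prod_j\xi_j$. The $\xi_j$ are independent under $\Q$. Let $G=(1-T^{-1/2})_+$, which vanishes unless $S>0$. By the Cauchy--Schwarz inequality,
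\begin{equation}\label{cs}
\E[\sqrt T;\,S\ge0]/\Psi\le\sqrt{p/\Psi}\le1/8 .
\end{equation}

The quantity $\E_\Q[1-G]=\E\min(T,\sqrt T)/\Psi$ is continuous in $s$ and equals $1$ at $s=0$. By \eqref{cs} it is at most $R\,\E[e^{sS};S<0]+1/8$, which tends to $1/8$ as $s\to\infty$. We can therefore fix $s>0$ with $\E_\Q G=1/2$.

Since $G(1-G)\le T^{-1/2}\mathbf 1_{\{S\ge0\}}$, inequality \eqref{cs} gives
\begin{equation}\label{var}
\Var_\Q G=\tfrac14-\E_\Q[G(1-G)]\ge\tfrac18 .
\end{equation}
Let $H=\sum_j\Var\sqrt{\xi_j}$, computed under $\P$. As $(\E\sqrt{\xi_j})^2=1-\Var\sqrt{\xi_j}$, we have
\[
\tfrac12\le\E\sqrt T/\Psi=\Psi^{-1/2}\prod_j\E\sqrt{\xi_j}\le\sqrt R\,e^{-H/2}.
\]
Thus $H\le\log(4R)\le2\sqrt R$.

\emph{Step 2: resampling.} Replacing $\xi_j$ by $\xi_j'$ multiplies $T$ by $\xi_j'/\xi_j$. Therefore
\[
(G-G^{(j)})_+^2\le\mathbf 1_{\{S\ge0\}}\,\frac{\bigl(\sqrt{\xi_j}-\sqrt{\xi_j'}\bigr)_+^2}{T\,\xi_j'} .
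\]
Apply the Efron--Stein inequality under $\Q$, and then return to $\P$. In the $j$th term, the density of the change of measure is $T\xi_j'/\Psi$, which cancels the denominator. With \eqref{var}, this gives
\begin{equation}\label{es}
\frac1{8R}\le\frac\Psi8\le\E[N;\,S\ge0],\qquad
N=\sum_j\E\Bigl[\bigl(\sqrt{\xi_j}-\sqrt{\xi_j'}\bigr)_+^2\Bigm|\xi_j\Bigr],
\end{equation}
where $\xi_j'$ is now an independent copy of $\xi_j$ under $\P$.

\emph{Step 3: the tail of $N$.} The summands of $N$ are independent and lie in $[0,2R]$, and $\E N=H$. With $z=\sqrt R$, convexity gives $\E z^{N/(2R)}\le\exp(zH/(2R))\le e$. Using $u_+\le z^u/(e\log z)$ with $u=N/(2R)-8$, we obtain
\[
\E(N-16R)_+\le\frac4{R^3\log R}\le\frac1{16R},
\]
because $R^2\log R\ge64$ for $R\ge6$. Now \eqref{es} yields $1/(8R)\le16Rp+1/(16R)$, that is, $p\ge1/(256R^2)$. \qed

\subsection*{S2.3 \; Proof of Lemma \ref{l2}}

Adding independent uniform variables on $[0,h]$ to the $Y_j$ preserves the hypothesis. The new sum is nonnegative with probability at most $\P[S\ge-nh]$, which tends to $\P[S\ge0]$ as $h\downarrow0$. So we may assume that each $Y_j$ has a continuous distribution. Write $p=\P[S\ge0]$.

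We first fix constants that depend only on $\delta$. Choose $\gamma\in(0,1)$ with $\gamma+\gamma\log(1/\gamma)\le\delta$. Then choose $A>1$ so large that
\begin{equation}\label{A}
e^{-A}+(2/\gamma)^{1/A}u^{1-1/A}\le u+\gamma\qquad\text{for all }u\in[0,1].
\end{equation}
This is possible because the left side tends to $u$ uniformly. Put $K=e^{A^2}/\gamma$ and $R_\delta=2\exp(24K^2/\gamma^2)$. We may assume $p<1/R_\delta$, since otherwise $p\ge1/R$.

\emph{Step 1: truncation.} Let $q_j(y)=\P[Y_j>y]$. The hypothesis implies
\begin{equation}\label{tr}
\E[e^{sY_j};\,Y_j\le y]\ge1-Rq_j(y)\qquad(s\ge0,\ y\ge0).
\end{equation}
Taking $y=0$ and $s\to\infty$ shows that $Rq_j(0)\ge1$. Hence the continuous function
\[
\Pi(y)=\prod_j\bigl(1-Rq_j(y)\bigr)_+
\]
rises from $0$ to $1$ on $[0,\infty)$. Choose $y_0>0$ with $\Pi(y_0)=\gamma$. For $y\ge y_0$, every factor of $\Pi(y)$ is at least $\gamma$. Moreover,
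\begin{equation}\label{mass}
R\sum_jq_j(y_0)\le\log(1/\gamma).
\end{equation}

\emph{Step 2: an exponential moment.} Fix $y\ge y_0$. Let $U_j(t)=e^{tY_j/y}\mathbf 1_{\{Y_j\le y\}}$ and $T(t)=\prod_jU_j(t)$. We claim that $\E T(A^2)\le2$.

Suppose not. The function $\E[T(t)^2]$ is continuous and is at most $1$ at $t=0$, so it equals $4$ at some $t\in(0,A^2]$. At this $t$, put $\xi_j=U_j/\E U_j$. By \eqref{tr}, we have $0\le\xi_j\le K$ and $\gamma\le\E T\le2$. Consequently,
\[
\sum_j\Var\xi_j\le\prod_j(1+\Var\xi_j)=\frac4{(\E T)^2}\le\frac4{\gamma^2}.
\]
Taylor's formula at $1$ gives $\E\xi_j^4\le1+6K^2\Var\xi_j$. Thus $\E T^4\le16\exp(24K^2/\gamma^2)=8R_\delta$. Since $T\ge1$ implies $S\ge0$,
\[
3\le\E[T^2;\,T\ge1]\le\sqrt{8R_\delta\,p}<\sqrt8 .
\]
This contradiction proves the claim.

\emph{Step 3: leaving one summand out.} Let $T_i$ and $\Pi_i$ denote the products $T$ and $\Pi$ with the $i$th factor omitted. Step 2 and \eqref{tr} give $\E T_i(A^2)\le2/\gamma$. Let $P_i(y)$ be the probability of the event
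\[
\Bigl\{Y_j\le y\text{ for all }j\ne i,\quad\sum_{j\ne i}Y_j\ge-y\Bigr\}.
\]
Outside this event, $T_i(A)\le e^{-A}$. Also $T_i(A)^A=T_i(A^2)$. By \eqref{tr}, H\"older's inequality and \eqref{A},
\[
\Pi_i(y)\le\E T_i(A)\le e^{-A}+(2/\gamma)^{1/A}P_i(y)^{1-1/A}\le P_i(y)+\gamma .
\]

\emph{Step 4: the largest summand.} Split $\{S\ge0\}$ according to the index and value of the largest summand, which is almost surely unique. On $[y_0,\infty)$, the product rule gives $d\Pi(y)=R\sum_i\Pi_i(y)\,\P[Y_i\in dy]$. Using Step 3 and \eqref{mass},
\[
p\ge\sum_i\int_{y_0}^\infty P_i(y)\,\P[Y_i\in dy]
\ge\frac{1-\Pi(y_0)}R-\gamma\sum_iq_i(y_0)\ge\frac{1-\delta}R .
\]
This proves the lemma. \qed

\subsection*{S2.4 \; The inequalities in Theorems \ref{t1} and \ref{t2}}

Each condition defining an index remains true when $\rho$ is decreased. Note also that a contrast equals $\sum_ic_i(X_i-\beta)$ for every $\beta$.

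\emph{Theorem \ref{t1}, left inequality.} Let $0<\rho<\rho_n$ and $R=1/\rho$, and take $\beta$ as in the definition of $\rho_n$. If $n\le R^2$, then \eqref{cyc} gives $\varepsilon_n\ge\rho^2$. If $n>R^2$, the variables $Y_i=c_i(X_i-\beta)$ satisfy $\phi_i(s)\ge R^{-1/n}\ge1/2$. Lemma~\ref{l1} then gives $\varepsilon_n\ge10^{-4}\rho^2$. Let $\rho\uparrow\rho_n$ and use \eqref{red}.

\emph{Theorem \ref{t1}, right inequality.} We may assume $\rho_n<1$. Let $\rho_n<\rho<1$. Let $B_+$ be the set of $\beta$ such that $\psi_\rho(s,\beta)^n<\rho$ for some $s>0$, and define $B_-$ in the same way with $s<0$. Both sets are open. Both are nonempty, as one sees by letting $\beta\to\pm\infty$. They cover $\mathbb R$ because $\rho>\rho_n$. By connectedness, they share a point $\beta$.

By \eqref{comm}, there are $k,l\le n$ such that $\P[\bar X_k\ge\beta]$ and $\P[\bar X_l\le\beta]$ are both at most $\rho(2+\log(1/\rho))$. The contrast $\bar X_k-\bar X_l$ is negative outside these two events. Hence $\varepsilon_n\le2\rho(2+\log(1/\rho))$. Let $\rho\downarrow\rho_n$ and use \eqref{red}.

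\emph{Theorem \ref{t2}.} Set $r_\delta=1/R_\delta$. For $0<\rho<\min\{\rho_\infty,r_\delta\}$, Lemma~\ref{l2} applies to $Y_i=c_i(X_i-m)$ with $R=1/\rho$. It gives $\varepsilon_n\ge(1-\delta)\rho$ for every $n$, which proves the first inequality. The second holds by definition.

For the third, we may assume $\rho_\infty<1$. Let $\rho_\infty<\rho<1$, and choose $s$ with $\psi_\rho(s,m)<1$. Take $k$ from \eqref{comm}. By the strong law,
\[
\limsup_n\P[s(\bar X_k-\bar X_n)\ge0]\le\P[s(\bar X_k-m)\ge0]\le\rho\bigl(2+\log(1/\rho)\bigr).
\]
Apply \eqref{line} to $W=\bar X_k-\bar X_n$, and let $\rho\downarrow\rho_\infty$. \qed

\subsection*{S2.5 \; The tail criterion: proof of the Corollary}

If $m=\infty$, then \eqref{crit} holds and the Proposition applies. Let $m<\infty$. By Theorem~\ref{t2}, it suffices to show that \eqref{crit} is equivalent to $\rho_\infty=0$.

Put $Y=X-m$. For $y>0$, let
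\[
q=\P[Y>y],\qquad d=\E[Y;\,Y>y],\qquad v=\E[\min(Y,y)^2].
\]
With $x=y+m$, we have $d\le\E[X;X>x]\le(1+m/y)d$. As $y\to\infty$, we also have $\E[\min(X,x)^2]=v+m^2+o(1)$, with $v$ bounded away from zero. So \eqref{crit} is equivalent to $\limsup_{y\to\infty}d^2/(qv)=\infty$.

\emph{Sufficiency.} Take $s=\min\{d/(2v),1/y\}$. Since $e^u\le1+u+u^2$ for $u\le1$,
\[
\psi_\rho(s,m)\le1-sd+s^2v+q/\rho\le1-sd/2+q/\rho .
\]
As $v\ge y^2q$, we have $sd/q\ge\min\{d^2/(2qv),\,d/\sqrt{qv}\}$, which is unbounded. Thus for each $\rho>0$ some $s$ has $\psi_\rho(s,m)<1$, and $\rho_\infty=0$.

\emph{Necessity.} Suppose that $d^2\le Cqv$ for all $y\ge y_1$. We show that $\psi_{1/R}(s,m)\ge1$ for all $s$ once $R$ is large. Write $b=\log R$.

For $0<s\le1/m$, take $y=b/s\ge bm$, which exceeds $y_1$ for large $R$. We have $sY\ge-1$, and $e^u\ge1+u+u^2/3$ for $u\ge-1$. Hence
\[
\psi_{1/R}(s,m)\ge1-sd+s^2v/3+(R-1-b^2/3)\,q .
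\]
Since $sd\le s^2v/3+3Cq/4$, this is at least $1$ once $R-1-b^2/3\ge3C/4$.

For $-1/m\le s\le0$ and $R\ge e$, the cap is inactive, and Jensen's inequality applies.

Next choose $a,p_0>0$ with $\P[Y>a]\ge p_0$ and $\P[Y<-a]\ge p_0$. Then $\psi_{1/R}(s,m)\ge p_0\min\{e^{|s|a},R\}$. This is at least $1$ when $R\ge1/p_0$ and $|s|\ge s_1:=a^{-1}\log(1/p_0)$.

The compact set $\{1/m\le|s|\le s_1\}$ remains. The open sets $\{s:\psi_{1/R}(s,m)>1\}$ increase with $R$. They cover this set, because $\E e^{sY}>1$ for $s\ne0$. So one of them contains it, and $\rho_\infty>0$. \qed

\medskip
The examples in the main text follow. For a tail $Cx^{-\alpha}$, the mean is infinite if $\alpha\le1$, and the ratio in \eqref{crit} is at most $\alpha^2/(\alpha-1)^2$ if $\alpha>1$. With finite variance the ratio tends to zero, since $\E[X;X>x]^2\le\P[X>x]\,\E[X^2;X>x]$. For the tail $1/(x\log^2x)$, the ratio is asymptotic to $\frac12\log^2x$.

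\section*{S3 \;\; Optimality of the bounds}

\subsection*{S3.1 \; Pareto and log-Laplace: Theorem \ref{t2}(a)}

Neither $\varepsilon_\infty$ nor $\rho_\infty$ changes when $X$ is rescaled. We may therefore take $\P[X>x]=Cx^{-\alpha}$ for $x\ge1$, where $\alpha=1/\sigma\in(1,3/2)$. The Pareto law has $C=1$ and $m=1/(1-\sigma)$. The log-Laplace law has $C=1/2$ and $m=1/(1-\sigma^2)$. Let $\sigma\uparrow1$. The contrast $X_1-\bar X_n$ gives
\[
\varepsilon_\infty\le Cm^{-\alpha}\sim1-\sigma .
\]

For the converse, fix $\delta\in(0,1)$ and define $y$ by $q:=Cy^{-\alpha}=(1-\delta)(1-\sigma)$, so that $y\to\infty$. Consider a finite sum $S=\sum_ia_i(X_i-m)$ with $a_i>0$, scaled so that $\sum_ia_i^\alpha=1$. Let $Z_i=a_iX_i\mathbf 1_{\{a_iX_i\le y\}}$. Direct integration gives
\[
\sum_i\P[a_iX_i>y]=q,\qquad\sum_i(\E Z_i-a_im)=-(1-\delta)y,
\]
and $\sum_i\E Z_i^2\le1+3qy^2=o(y^2)$. In particular, $\max_i\E Z_i=o(y)$.

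Chebyshev's inequality now has two consequences, both uniform in the weights. First, $\P[S<0]\to1$. Second, for each $i$, with probability $1-o(1)$,
\[
a_jX_j\le y\ \text{ for all }j\ne i\qquad\text{and}\qquad\sum_{j\ne i}Z_j-m\sum_ja_j\ge-y .
\]
Intersecting this event with the independent event $\{a_iX_i>y\}$ forces $S>0$. These intersections are disjoint for different $i$, so $\P[S\ge0]\ge(1-o(1))q$.

A nonzero contrast equals $S_+-S_-$, where $S_+$ and $S_-$ are independent positive multiples of such sums. It is nonnegative with probability at least $\P[S_+\ge0]\,\P[S_-<0]\ge(1-o(1))q$. As $\delta$ was arbitrary, $\varepsilon_\infty\sim1-\sigma$.

It remains to estimate the index. Define $R>e$ and $b=\log R$ by $R/b=(1-\delta)/(\alpha-1)$. Let $g(u)=\min(e^u,R)-1-u$, so that $\psi_{1/R}(s,m)-1=\E g(s(X-m))$. For fixed $\sigma$, the event $X\le m$ contributes $O(s^2)$, and dominated convergence gives
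\[
\lim_{s\downarrow0}\frac{\psi_{1/R}(s,m)-1}{C\alpha s^\alpha}
=\int_0^\infty\frac{g(u)}{u^{\alpha+1}}\,du
\le O\Bigl(\frac R{b^2}\Bigr)+\frac Rb-\frac{b^{1-\alpha}}{\alpha-1}.
\]
Here we split the integral at $b$, and the implied constant is absolute. As $\sigma\uparrow1$, we have $b\to\infty$ and $b^{1-\alpha}\to1$, so the right side is eventually negative. Then $\rho_\infty\le1/R$, and
\[
\varepsilon_\infty\le\rho_\infty\Bigl(2+\log\frac1{\rho_\infty}\Bigr)\le\frac{2+b}R\sim\frac{1-\sigma}{1-\delta}.
\]
Letting $\delta\downarrow0$ proves that $\varepsilon_\infty\sim\rho_\infty\log(1/\rho_\infty)$. \qed

\subsection*{S3.2 \; A hierarchy that beats every committee: Theorem \ref{t2}(b)}

For small $r>0$, let $X$ take the values $1$, $2$ and $2+1/r$ with probabilities $r$, $1-r-r^2$ and $r^2$. Then $m=2$. Fix $\theta\ne2$, and call the two extreme values low and high.

\emph{The index.} Take $R=1+1/r$. If the cap is inactive, then $\psi_{1/R}(s,2)\ge1$ by Jensen's inequality. If it is active, it applies to an atom of mass at least $r^2$, and $\psi_{1/R}(s,2)\ge1-r-r^2+r^2R=1$. For any smaller $R$, the limit as $s\to\infty$ is below $1$. Hence $\rho_\infty=r/(1+r)$.

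\emph{The hierarchy.} As $n\to\infty$, the contrast $\sum_{i\le k}(r/3)^i(X_i-\bar X_n)$ converges almost surely to $\sum_{i\le k}(r/3)^i(X_i-2)$. This limit is negative whenever its first nonzero term is negative. So $\varepsilon_\infty\le r/(1+r)+(1-r)^k$ for every $k$, and thus $\varepsilon_\infty\le\rho_\infty$. With the first inequality of Theorem~\ref{t2}, we get $\varepsilon_\infty\sim\rho_\infty$ as $r\to0$.

\emph{Committees.} Fix $k$ and let $Z=\sum_{i\le k}(X_i-2)$. If $Z\ne0$, then $\bar X_k-\bar X_n$ eventually has the sign of $Z$. Given $Z=0$, each sign has limiting probability $1/2$, by the central limit theorem. By \eqref{line}, the best limiting failure probability for size $k$ is
\begin{equation}\label{fail}
\min\{\P[Z>0],\P[Z<0]\}+\tfrac12\P[Z=0].
\end{equation}
Fix $\delta\in(0,1)$ and put $L=\log(1/r)$. For small $r$, there are three cases.
\begin{itemize}
\item If $kr\le(1-\delta)L$, then $\P[Z=0]\ge(1-r-r^2)^k\ge r^{1-\delta/2}$.
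\item If $(1-\delta)L\le kr\le r^{-1/2}$, then $\P[Z<0]\ge1-kr^2-(1-r)^k\ge1/2$. Also, $Z>0$ if exactly one estimate is high and fewer than $1/r$ are low. A union bound and Markov's inequality give
\[
\P[Z>0]\ge kr^2(1-2kr^2)\ge(1-\delta)(1-2\sqrt r)\,rL .
\]
\item If $kr\ge r^{-1/2}$, use $\E Z=0$ and H\"older's inequality. Each sign has probability at least $(\E|Z|)^2/(4\E Z^2)\ge(\E Z^2)^2/(4\E Z^4)$. Since $\E Z^2\ge k$ and $\E Z^4\le2k/r^2+3(\E Z^2)^2$, this is at least $\sqrt r/20$.
\end{itemize}
Thus \eqref{fail} is at least $(1-o(1))\,rL$, uniformly in $k$. The last inequality of Theorem~\ref{t2} supplies the matching upper bound. \qed

\subsection*{S3.3 \; Both ends of Theorem \ref{t1}}

\emph{The exponent $2$.} Fix $r\in(0,1/2]$. Let $X=2-D+n^3B$, where $D$ and $B$ are independent Bernoulli variables with parameters $r$ and $1-r^{1/n}$. Take $\theta<1$, so that $\eta_n=0$.

We have $\E\min\{e^{s(r-D)},1/r\}\ge1$ for every $s$: either Jensen's inequality applies, or an atom of mass at least $r$ is capped. Restricting to $B=0$ gives $\psi_r(s,2-r)\ge r^{1/n}$. Hence $\rho_n\ge r$.

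Let $k=\lceil\sqrt n\rceil$, and consider the contrast
\[
W=(\bar X_k-X_1)+n^{-1}(X_1-\bar X_n).
\]
With probability tending to one, $B_i=0$ for all $i\le k$ and $D_i=1$ for some $i\le k$. Work on this event, with $n$ large. If $D_1=0$, then $W\le-1/k+1/n<0$. If $B_i=1$ for some $i\le n$, then $W\le1+(2-n^2)/n<0$. The event that $D_1=1$ and all $B_i$ vanish has probability $r^2$. So for large $n$,
\[
1-\Omega_n^*=\varepsilon_n\le2r^2\le2\rho_n^2 .
\]
By the left inequality of Theorem~\ref{t1}, $\rho_n\to0$ along these examples as $r\to0$. The order $\rho_n^2$ is therefore attained.

\emph{The logarithmic term.} We show that $\rho_n\to\rho_\infty$ whenever $m<\infty$. Taking $\beta=m$ gives $\rho_n\ge\rho_\infty$.

Let $\rho_\infty<\rho<1$, and choose $s_0$ with $\psi_\rho(s_0,m)<1$. By continuity, $\psi_\rho(s_0,\beta_0)<1$ for some $\beta_0$ with $s_0(m-\beta_0)>0$. The derivative of $\psi_\rho(\cdot,\beta_0)$ at zero is $m-\beta_0$. Hence $\psi_\rho(s_1,\beta_0)<1$ for some $s_1$ of sign opposite to $s_0$. Monotonicity in $\beta$ now gives
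\[
\sup_\beta\inf_s\psi_\rho(s,\beta)\le\max\{\psi_\rho(s_0,\beta_0),\psi_\rho(s_1,\beta_0)\}<1 .
\]
So $\rho_n\le\rho$ for large $n$, which proves the convergence.

Take the distributions of section S3.1 with $\theta\ne m$, and let first $n\to\infty$ and then $\sigma\uparrow1$. In the first limit $\eta_n\to0$. In the iterated limit, the ratio of $1-\Omega_n^*$ to $\rho_n\log(1/\rho_n)$ tends to $1$. The right inequality of Theorem~\ref{t1} is therefore optimal to within a factor $2+o(1)$. \qed

\end{document}
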